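\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,geometry,parskip,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\bm{M}}
\newcommand{\bH}{\bm{H}}
\newcommand{\G}{\bm{G}}
\newcommand{\bN}{\bm{N}}
\newcommand{\La}{\mathscr{L}}
\newcommand{\ones}{\bm{1}}
\newcommand{\e}{\bm{e}}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\Ge}{Ge}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\spr}{SpR}
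\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Sharp Exponential Estimates for Poisson Branching Processes]{Sharp Exponential Estimates for Multitype Poisson Branching Processes and Application to Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60J80, 60E15, 60G55, 39B12}
\keywords{Bienaym\'e-Galton-Watson tree, Total progeny, Exponential moments, Best constants, Koenigs function, Hawkes process}

\begin{abstract}
Let $S$ be the total progeny of a multitype Poisson Bienaym\'e-Galton-Watson tree, counted with nonnegative weights that depend on the types. We prove that if $\E[e^S]\le e^R$ for every type of the root, then
$\E[e^{sS}]-1\le s(1-s)^{-1-R}\,\E[S]$ for every type of the root and all $0\le s<1$, and we find the best constant for each $s$ and $R$. No further assumption is made on the number of types or on the offspring means. For mean matrices whose $n$-th powers have row sums at most $Kr^n$, with $0<r<1\le K$, we determine the largest uniform weight for which the exponential moment is always finite. We also give finiteness criteria that involve finitely many moments of $S$ and that recover, in the limit, the critical weight in every nonnegative direction. The results are applied to Poisson clusters and linear Hawkes processes.
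\end{abstract}

\maketitle

\section{Introduction}

In a multitype Poisson Bienaym\'e-Galton-Watson (BGW) tree, an individual of type $i$ has a Poisson number of children of type $j$, with mean $H_{ij}$, and all these numbers are independent. Such trees describe the genealogy of the clusters of a linear Hawkes process \cite{HO}. Exponential moments of their total progeny are therefore a basic tool for Hawkes processes \cite{RBR,HRR,Leb24}. When there are many types, one needs bounds that tell the types apart.

Give a weight $u_j\ge0$ to each individual of type $j$. Let $S^i(u)$ be the total weight of a tree whose root has type $i$, and put $\La(u)_i=\log\E[e^{S^i(u)}]$. The vector $\La(u)$ is the smallest nonnegative solution of $x=u+\bH(e^x-\ones)$. With one type, the set of weights for which it is finite is explicit \cite{BT}. With several types, this set is described implicitly by Karim, Laeven and Mandjes \cite{KLM} and by Leblanc \cite[Theorem 5.6]{Leb25}.

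The closest earlier result is the quantitative part of the main theorem of Leblanc \cite[Theorem 3.1]{Leb25}. Suppose that there are finitely many types and that the row sums of $\bH^n$ are at most $Kr^n$ for all $n\ge1$, with $r<1$. This condition is denoted by $\bH\in\Ge(r,K)$. Then, entry by entry,
\begin{equation}\label{eq:leb}
\La(u)\preceq\Big(\Id-\frac{1+r}{2r}\bH\Big)^{-1}u
\qquad\text{if}\qquad
|u|_\infty\le t_0(r,K):=\frac{\log\frac{1+r}{2r}}{1+\frac{2K}{1-r}} .
\end{equation}
Among related results, Hu and Sun \cite[Theorem 5.1]{HS} prove uniform exponential integrability of the unweighted total progeny on a general type space, for bounded kernels of spectral radius less than one. Asselah, Schapira and Sousi \cite[Theorem 1.5]{ASS} bound exponential moments of weighted occupation times of critical branching random walks on $\mathbb Z^d$, $d\ge5$.

The estimate \eqref{eq:leb} can be far from the truth in two ways. The mean of $S^i(u)$ is $(\G u)_i$, where $\G=\sum_{n\ge0}\bH^n$, and inflating $\bH$ may cost a factor exponential in the number of types (Remark \ref{rem:compare}). Moreover, a condition on $|u|_\infty$ may miss the critical weight by a factor proportional to the number of types (Remark \ref{rem:meanfield}). We address both points with three results. They concern nonnegative weights and hold on any standard Borel space of types.

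\textbf{A sharp type-specific bound.} Theorem \ref{thm:main} shows that a bound which is uniform over the types always improves itself to a type-specific one. If $|\La(u)|_\infty\le R<\infty$, then
\begin{equation}\label{eq:intro}
s\,\G u\preceq\La(su)\preceq\frac{s}{(1-s)^{1+R}}\,\G u,\qquad 0\le s<1 .
\end{equation}
The true mean appears on both sides, there is no spectral assumption, and every weight strictly below the critical one in its direction is covered. We also identify the best constant for each $s$ and $R$. It is the Koenigs function of the map $s\mapsto(e^{Rs}-1)/(e^R-1)$. The proof rests on a commutation inequality between maps of this form.

\textbf{Optimal constants under $\Ge(r,K)$.} For $0<r<1\le K$, Theorem \ref{thm:ge} shows that the optimal finiteness threshold for $|u|_\infty$ is the root $t_*$ of
\[
t+(K-1)r(e^t-1)=r-1-\log r .
\]
It also gives the optimal bound on $|\La(u)|_\infty$ up to this threshold. We have $t_*\ge2t_0$, and under the assumptions of \eqref{eq:leb} we obtain $\G u\preceq\La(u)\preceq\frac2r\G u$.

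\textbf{The Laplace domain from finitely many moments.} Theorem \ref{thm:moments} gives explicit conditions that depend on the direction of $u$. Two moments determine the largest $t$ such that $|\La(tu)|_\infty\le\log2$, within a universal factor. Fewer than $3n$ moments give a sufficient condition for $\La(u)$ to be bounded. Every weight with $|\La(u)|_\infty\le R$ satisfies this condition after division by $(14(n+1)^{3+R})^{1/n}$, a factor that tends to $1$ and does not otherwise depend on $\bH$. The two-moment condition is the Poisson counterpart of a known solvability criterion for equations with a power nonlinearity \cite{BC,KV,GV}.

Section \ref{sec:settings} fixes the setting. The first two results are proved in Section \ref{sec:sharp}, and the third in Section \ref{sec:domain}. Section \ref{sec:hawkes} contains the applications to clusters and Hawkes processes. The one-variable inequalities used in Section \ref{sec:sharp} are proved in Appendix \ref{app}.

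\section{Settings}\label{sec:settings}

\subsection{Notation}

The set of types $\M$ is a standard Borel space, and $\bH$ is a kernel on $\M$ with $\bH(i,\M)<\infty$ for every $i$. Functions on $\M$ are measurable and are written as vectors. Products, powers and real functions act entrywise, $x\preceq y$ means that $x_i\le y_i$ for all $i$, and $|x|_\infty=\sup_i|x_i|$. We write $\ones$ for the constant function $1$ and $\e_i$ for the indicator of $i$. For $x:\M\to[0,\infty]$, put
\[
(\bH x)_i=\int x_j\,\bH(i,dj),\qquad \G x=\sum_{n\ge0}\bH^nx ,
\]
with $0\cdot\infty=0$. If $\M$ is finite, $\bH$ is a nonnegative matrix, and $\G=(\Id-\bH)^{-1}$ when its spectral radius $\spr(\bH)$ is less than $1$. As in \cite{Leb25}, $\bH\in\Ge(r,K)$ means that $\bH^n\ones\preceq Kr^n\ones$ for all $n\ge1$.

For $x\ne0$, $s\in[0,1]$ and $R>0$, we set
\[
\lambda(x)=\frac{e^x-1}{x},\qquad T_x(s)=\frac{e^{xs}-1}{e^x-1},\qquad
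\gamma(R)=\frac{R}{1-1/\lambda(R)}=R+\frac{R^2}{e^R-1-R},
\]
with $\lambda(0)=1$ and $T_0(s)=s$. The function $\lambda$ is increasing, and $\gamma(R)\le2+R$. For $x\ge0$, the map $T_x$ is an increasing convex bijection of $[0,1]$, so $T_x(s)\le s$. Its $n$-th iterate is denoted by $T_x^n$.

\subsection{Multitype Poisson BGW trees}

\begin{definition}
A $\Pois(\bH)$-BGW tree $\mathcal T^i$ starts from one individual of type $i$. Individuals reproduce independently, and the types of the children of an individual of type $j$ form a Poisson process with intensity $\bH(j,\cdot)$. A \emph{weight} is a function $u:\M\to[0,\infty)$. Writing $\tp(a)$ for the type of $a$, we set
\[
S^i(u)=\sum_{a\in\mathcal T^i}u_{\tp(a)},\qquad
\La(u)_i=\log\E\big[e^{S^i(u)}\big],\qquad
m_k(u)_i=\E\big[S^i(u)^k\big].
\]
The \emph{Laplace domain} is $E=\{u:|\La(u)|_\infty<\infty\}$, and $t_c(u)=\sup\{t\ge0:tu\in E\}$.
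\end{definition}

We write $m_k$ when the weight is clear. Let $\La_n(u)$ be defined like $\La(u)$, but counting only the generations $0,\dots,n-1$. The following facts are standard; for point (1), see also \cite[Section 3.2]{Leb25}.

\begin{lemma}\label{lem:basic}
Let $u$ be a weight.
\begin{enumerate}
\item We have $\La_0(u)=0$, $\La_{n+1}(u)=u+\bH(e^{\La_n(u)}-\ones)$ and $\La_n(u)\uparrow\La(u)$. Hence $\La(u)=u+\bH(e^{\La(u)}-\ones)$, and $\La(u)\preceq x$ for every $x\succeq0$ such that $u+\bH(e^x-\ones)\preceq x$.
\item We have $m_1=\G u\preceq\La(u)$. For $0<s\le1$, we have $\La_n(su)\preceq s\La_n(u)$ and $\La(su)\preceq s\La(u)$.
\item Put $c_1=m_1$. For $k\ge2$, put $c_k=\bH m_k$ and $b_k=\sum_\pi\prod_{B\in\pi}c_{|B|}$, where $\pi$ runs over the partitions of $\{1,\dots,k\}$ into at least two blocks. Then
\begin{equation}\label{eq:moments}
m_k=b_k+c_k=\G b_k,\qquad k\ge2 .
\end{equation}
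In particular, $m_2=m_1^2+\bH m_2=\G[(\G u)^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $S^i(u)$ equals $u_i$ plus a compound Poisson sum, whose terms are the weights of the subtrees of the children of the root. The exponential formula for such sums gives the recursion in (1). The rest of (1) follows by monotone convergence and induction. Generation $n$ has mean weight $\bH^nu$, so (2) follows from Jensen's inequality.

The same decomposition shows that the cumulants of $S^i(u)$ are the $(c_k)_i$. The moment-cumulant formula gives $m_k=b_k+\bH m_k$, and this holds in $[0,\infty]$ by truncation of the terms of the sum. Iterating, we get $m_k\succeq\G b_k$. The moments $m_k^{(n)}$ of the weight of the first $n$ generations satisfy $m_k^{(0)}=0$ and, by the same formula, $m_k^{(n+1)}\preceq b_k+\bH m_k^{(n)}$. Hence $m_k\preceq\G b_k$.
\end{proof}

\section{Sharp exponential estimates for Poisson BGW trees}\label{sec:sharp}

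\subsection{Type-specific estimates up to the critical weight}

For $R>0$, define
\begin{equation}\label{eq:koenigs}
\Phi_R(s)=\lim_{n\to\infty}\lambda(R)^n\,T_R^n(s),\qquad 0\le s<1 .
\end{equation}
This is the function of Koenigs \cite{Koe} that linearizes $T_R$ at its attracting fixed point $0$. The limit exists and is finite by Proposition \ref{prop:phi}. Our main result is the following; it is proved in Section \ref{sec:proofmain}.

\begin{theorem}\label{thm:main}
Let $0<R<\infty$, and let $u$ be a weight such that $|\La(u)|_\infty\le R$.
\begin{enumerate}
\item For all $0\le s<1$,
\begin{equation}\label{eq:main}
s\,\G u\preceq\La(su)\preceq e^{\La(su)}-\ones\preceq\Phi_R(s)\,\G u\preceq\frac{s}{(1-s)^{1+R}}\,\G u .
\end{equation}
\item The second moment satisfies $m_2(u)\preceq\gamma(R)\,\G u$.
\item For all $i\in\M$ and $y\ge2$,
\[
\Pb\big(S^i(u)\ge y\big)\le5\,y^{1+R}e^{-y}\,(\G u)_i .
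\]
\end{enumerate}
For every $R$ and $s$, the constant $\Phi_R(s)$ in the bound on $\La(su)$ and the constant $\gamma(R)$ are the smallest possible, even among finite matrices $\bH$ with $\spr(\bH)<1$.
\end{theorem}

\begin{remark}
Boundedness of $\La$ is necessary for a bound of this kind. Suppose that $\G u$ is finite and that $e^{\La(u)}-\ones\preceq C\,\G u$. Since $\G u\preceq\La(u)$, we get $\lambda(\La(u)_i)\le C$ whenever $\La(u)_i>0$. Thus $u\in E$.
\end{remark}

\begin{remark}
The theorem fails for general offspring laws. Suppose that an individual of weight $0$ has $n$ sterile children of weight $1$ with probability $e^{-n}$, and no child otherwise. Then $\E[e^S]\le e$ for both types of root. For the first type, however, $(\E[e^{sS}]-1)/\E[S]=(e^{sn}-1)/n$ is unbounded in $n$ for each $s>0$.
\end{remark}

Theorems \ref{thm:ge} and \ref{thm:moments} below provide explicit pairs $(u,R)$. In the usual finite setting, a single explicit $R$ serves for the whole domain.

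\begin{proposition}\label{prop:RH}
Suppose that $\M$ is finite, that $\spr(\bH)<1$ and that $G_{ii}>1$ for all $i$. The last condition holds if $\bH$ is nonzero and irreducible. Then every $u\in E$ satisfies
\[
|\La(u)|_\infty\le R_{\bH}:=\max_{i\in\M}\,\log\frac{G_{ii}}{G_{ii}-1}.
\]
\end{proposition}

\begin{proof}
Fix $i$ with $\La(u)_i>0$. Let $0<s<1$ and $d=e^{\La(u)}-e^{\La(su)}$, so that $d\succeq0$ and $d_i>0$ by Lemma \ref{lem:basic}(2). Convexity of the exponential and the fixed-point equation give
\[
e^{-\La(su)}d\succeq\La(u)-\La(su)\succeq\bH d .
\]
Thus $d\succeq(\ones-e^{-\La(su)})d+\bH d$, and by iteration $d\succeq\G[(\ones-e^{-\La(su)})d]$. The $i$-th entry yields $G_{ii}(1-e^{-\La(su)_i})\le1$. Let $s\uparrow1$ and use monotone convergence.
\end{proof}

\begin{remark}
If every type lies on a cycle along which the product of the entries of $\bH$ is at least $\eta$, then $G_{ii}\ge1/(1-\eta)$ and $R_{\bH}\le\log(1/\eta)$. Note that $R_{\bH}$ may grow with the number $M$ of types. If the diagonal entries are at least $c/M$, it is at most $\log(M/c)$.
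\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

We apply a convex function to the ratio $\La(su)/\La(u)$. The device of transforming a ratio of two solutions is used by Brezis and Cabr\'e \cite{BC} for semilinear elliptic equations. Here the point is the choice of the function. By Proposition \ref{prop:phi}, $\Phi_R$ is convex, $\Phi_R(q)\ge q$, and
\begin{equation}\label{eq:key}
\lambda(x)\,\Phi_R\big(T_x(q)\big)\le\Phi_R(q),\qquad 0\le x\le R,\quad 0\le q<1 .
\end{equation}

$\bm{(1):}$ The first inequality in \eqref{eq:main} is Lemma \ref{lem:basic}(2), the second is elementary, and the last is Proposition \ref{prop:phi}(1). We prove the third, for $0<s<1$. Put
\[
x_n=\La_n(u),\qquad q_n=\La_n(su)/x_n,\qquad W_n=x_n\,\Phi_R(q_n),
\]
with $q_n=0$ where $x_n=0$. The function $x_n$ takes values in $[0,R]$, and $q_n$ takes values in $[0,s]$. Let $\tilde q_n=T_{x_n}(q_n)$, computed entrywise. It also takes values in $[0,s]$, and $e^{\La_n(su)}-\ones=(e^{x_n}-\ones)\tilde q_n$. Since $e^x-1=x\lambda(x)$, inequality \eqref{eq:key} gives
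\begin{equation}\label{eq:step}
e^{\La_n(su)}-\ones\preceq(e^{x_n}-\ones)\,\Phi_R(\tilde q_n)\preceq W_n .
\end{equation}
The recursions for $u$ and for $su$ read
\[
x_{n+1}=u+\bH(e^{x_n}-\ones),\qquad
x_{n+1}\,q_{n+1}=su+\bH\big[(e^{x_n}-\ones)\,\tilde q_n\big].
\]
So, whenever $(x_{n+1})_i>0$, the number $(q_{n+1})_i$ is a barycentre of the point $s$, with mass $u_i$, and of the points $(\tilde q_n)_j$, with masses $(e^{(x_n)_j}-1)\bH(i,dj)$. The total mass is $(x_{n+1})_i$. Jensen's inequality and \eqref{eq:step} yield
\[
W_{n+1}\preceq\Phi_R(s)\,u+\bH\big[(e^{x_n}-\ones)\,\Phi_R(\tilde q_n)\big]\preceq\Phi_R(s)\,u+\bH W_n .
\]
This holds trivially where $x_{n+1}=0$. As $W_0=0$, we get $W_n\preceq\Phi_R(s)\,\G u$ for all $n$. Insert this in \eqref{eq:step} and let $n\to\infty$.

$\bm{(2):}$ By (1), $s\,m_1+\frac{s^2}{2}m_2\preceq\Phi_R(s)\,m_1$, and $m_1\preceq R\ones$ is finite. Hence $m_2\preceq2s^{-2}(\Phi_R(s)-s)\,m_1$. Let $s\downarrow0$ and apply Proposition \ref{prop:phi}(3).

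$\bm{(3):}$ Take $s=1-1/y$. By Markov's inequality and (1),
\[
\Pb\big(S^i(u)\ge y\big)\le\frac{e^{\La(su)_i}-1}{e^{sy}-1}\le\frac{y^{1+R}}{e^{y-1}-1}\,(\G u)_i .
\]
For $y\ge2$, we have $e^{y-1}-1\ge(e^{-1}-e^{-2})e^y\ge e^y/5$.

\textbf{Optimality.} Take $\M=\{0,\dots,n\}$ and $u=R\,\e_0$. Let $H_{j,j-1}=1/\lambda(R)$ for $1\le j\le n$, and let all other entries vanish, so that $\spr(\bH)=0$. The fixed-point equation gives $\La(su)_j=R\,T_R^j(s)$ for $0\le s\le1$. In particular, $\La(u)=R\ones$. Since $(\G u)_j=R\lambda(R)^{-j}$ and $m_2=\G[(\G u)^2]$,
\[
\frac{\La(su)_n}{(\G u)_n}=\lambda(R)^n\,T_R^n(s),\qquad
\frac{m_2(u)_n}{(\G u)_n}=R\sum_{j=0}^n\lambda(R)^{-j}.
\]
For $s<1$, these ratios tend to $\Phi_R(s)$ and $\gamma(R)$ as $n\to\infty$. \qed

\subsection{Optimal constants under a geometric bound}

Let $0<r<1\le K$. Nothing is lost by assuming $K\ge1$, because $\Ge(r,K)=\Ge(Kr,1)$ when $K<1$. Consider the equation
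\begin{equation}\label{eq:xstar}
x-r(e^x-1)=t+(K-1)r(e^t-1).
\end{equation}
On $[0,\log(1/r)]$, the left side increases from $0$ to its global maximum $r-1-\log r$. The right side increases with $t$. Let $t_*=t_*(r,K)$ be the value of $t$ at which it reaches this maximum. For $0\le t\le t_*$, let $x_*(t)$ be the solution of \eqref{eq:xstar} in $[0,\log(1/r)]$. Note that $r\lambda(x_*(t))<1$, since $\lambda(x)<e^x$ for $x>0$.

\begin{theorem}\label{thm:ge}
Let $0<r<1\le K$, let $\bH\in\Ge(r,K)$, and let $u$ be a weight.
\begin{enumerate}
\item If $|u|_\infty\le t\le t_*$, then
\[
|\La(u)|_\infty\le x_*(t)\qquad\text{and}\qquad\La(u)\preceq\big(\Id-\lambda(x_*(t))\,\bH\big)^{-1}u .
\]
\item If $|u|_\infty<t_*$, then
\[
\G u\preceq\La(u)\preceq\Big(1-\frac{|u|_\infty}{t_*}\Big)^{-1-\log(1/r)}\,\G u .
\]
\item The constants $t_*$ and $x_*(t)$ are optimal. The matrix $\left(\begin{smallmatrix}r&(K-1)r\\0&0\end{smallmatrix}\right)$ belongs to $\Ge(r,K)$, and for this matrix $|\La(t\ones)|_\infty$ equals $x_*(t)$ if $t\le t_*$ and is infinite if $t>t_*$.
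\item We have $t_*(r,K)\ge2t_0(r,K)$. If $|u|_\infty\le t_0(r,K)$, then $\G u\preceq\La(u)\preceq\frac2r\,\G u$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
For $t\le t_0$, \cite[Theorem 3.1]{Leb25} also gives $|\La(t\ones)|_\infty\le\log\frac{1+r}{2r}$. By (3), this forces $\lambda(x_*(t))<\frac{1+r}{2r}$, so (1) is always at least as strong as \eqref{eq:leb}. To see the gain in (4), take the chain $H_{j,j-1}=r$ on $\{0,\dots,n\}$, which is in $\Ge(r,1)$, and $u=t\,\e_0$ with $t\le t_0$. Then \eqref{eq:leb} bounds $\La(u)_n$ by $t\big(\frac{1+r}{2}\big)^n$, whereas (4) shows that it lies between $tr^n$ and $2tr^{n-1}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:ge}}

$\bm{(1):}$ We may assume that $t>0$. Put $x=x_*(t)$, so that $x>t$ by \eqref{eq:xstar}, and let $\theta=(e^x-e^t)/(x-t)$. Equation \eqref{eq:xstar} can be written
\[
(x-t)(1-r\theta)=Kr(e^t-1).
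\]
In particular $r\theta<1$. Therefore
\[
y:=(e^t-1)\sum_{n\ge1}\theta^{n-1}\bH^n\ones\preceq\frac{Kr(e^t-1)}{1-r\theta}\,\ones=(x-t)\ones .
\]
On $[t,x]$, the exponential lies below its chord, so $e^{t\ones+y}-\ones\preceq(e^t-1)\ones+\theta y$. It follows that
\[
u+\bH(e^{t\ones+y}-\ones)\preceq t\ones+(e^t-1)\bH\ones+\theta\bH y=t\ones+y .
\]
Lemma \ref{lem:basic}(1) gives $\La(u)\preceq t\ones+y\preceq x\ones$. Consequently $\La_{n+1}(u)\preceq u+\lambda(x)\bH\La_n(u)$, and the second bound follows by induction.

$\bm{(2):}$ For $u\ne0$, let $s=|u|_\infty/t_*$. By (1), Theorem \ref{thm:main} applies to $u/s$ with $R=\log(1/r)$.

$\bm{(3):}$ For this matrix, $\bH^n\ones=(Kr^n,0)$ for $n\ge1$, and $\La(t\ones)_2=t$. If $\La(t\ones)_1$ is finite, it solves \eqref{eq:xstar}. This is impossible for $t>t_*$. For $t\le t_*$, it lies in $[0,\log(1/r)]$ by (1), so it equals $x_*(t)$.

$\bm{(4):}$ Put $\varepsilon=1-r$ and
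\[
\Lambda=\log\frac{1+r}{2r}=\sum_{n\ge1}(1-2^{-n})\frac{\varepsilon^n}{n},\qquad
I=r-1-\log r=\sum_{n\ge2}\frac{\varepsilon^n}{n}.
\]
Then $2t_0=p\Lambda$ with $p=2\varepsilon/(2K+\varepsilon)\le1$. By convexity, $e^{2t_0}-1\le p(e^\Lambda-1)=p\varepsilon/(2r)$. With $\omega=(2+\varepsilon)/(2K+\varepsilon)\in(0,1]$, we get
\[
2t_0+(K-1)r(e^{2t_0}-1)\le\omega\,\frac{2\varepsilon\Lambda}{2+\varepsilon}+(1-\omega)\,\frac{\varepsilon^2}{2}.
\]
Clearly $\varepsilon^2/2\le I$. We also have $2\varepsilon\Lambda\le(2+\varepsilon)I$. Indeed, both series start with $\varepsilon^2$, and for $n\ge2$ the coefficient of $\varepsilon^{n+1}$ is at most $\frac2n$ in the first and equals $\frac2{n+1}+\frac1n$ in the second. So the last display is at most $I$, which means that $2t_0\le t_*$. The final bound follows from (2), since $2^{1+\log(1/r)}\le2/r$. \qed

\section{The Laplace domain from finitely many moments}\label{sec:domain}

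\subsection{Main result on the Laplace domain}

By \eqref{eq:moments}, each $m_k$ is obtained from $u$ by finitely many sums, entrywise products and applications of $\bH$ and $\G$. The following quantities are explicit in this sense.

\begin{definition}
For $k\ge2$, let $Q_k(u)$ be the smallest $C\ge0$ such that $m_k(u)\preceq C\,m_1(u)$. We set $Q_k(u)=\infty$ if there is no such $C$, or if $m_1(u)$ is infinite somewhere. Define
\[
\kappa(u)=Q_2(u),\qquad
\rho_n(u)=\max_{n<k<3n}\Big(\frac{5k^2}{k!}\,Q_k(u)\Big)^{\frac1{k-1}},\quad n\ge1 .
\]
\end{definition}

For $t>0$, we have $\kappa(tu)=t\kappa(u)$ and $\rho_n(tu)=t\rho_n(u)$.

\begin{theorem}\label{thm:moments}
Let $u$ be a weight and let $n\ge1$.
\begin{enumerate}
\item Let $0<\kappa<\infty$ with $\kappa(u)\le\kappa$. For $0\le a\le1/\kappa$ and $t=a-\kappa a^2/2$,
\[
e^{\La(tu)}-\ones\preceq t\,m_1(u)+\frac{a^2}{2}\,m_2(u)\preceq a\,\G u .
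\]
\item We have
\[
\kappa(u)\le\frac12\quad\Longrightarrow\quad|\La(u)|_\infty\le\log2\quad\Longrightarrow\quad\kappa(u)\le\frac{\log2}{1-\log2}<2.26 .
\]
The constant $\log2/(1-\log2)$ cannot be decreased. If $1/2$ is replaced by a larger constant, $\La(u)$ may be infinite.
\item If $\rho_n(u)\le1$, then $u\in E$ and
\begin{equation}\label{eq:taylor}
0\preceq e^{\La(u)}-\ones-\sum_{k=1}^n\frac{m_k(u)}{k!}\preceq\frac{1}{5n}\,\G u .
\end{equation}
\item If $|\La(u)|_\infty\le R$ with $0<R<\infty$, then $\rho_n(u)\le\big(14(n+1)^{3+R}\big)^{1/n}$.
\item In $[0,\infty]$, we have $\displaystyle\frac1{t_c(u)}=\inf_{n\ge1}\rho_n(u)=\lim_{n\to\infty}\rho_n(u)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Under the assumptions of Proposition \ref{prop:RH}, every nonzero weight $u$ satisfies, for all $n\ge1$,
\[
\frac{1}{2\kappa(u)}\le t_c(u)\le\frac{2+R_{\bH}}{\kappa(u)},\qquad
\frac1{\rho_n(u)}\le t_c(u)\le\frac{\big(14(n+1)^{3+R_{\bH}}\big)^{1/n}}{\rho_n(u)} .
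\]
\end{corollary}

\begin{proof}
The lower bounds follow from points (2) and (3). For the upper bounds, apply Theorem \ref{thm:main}(2) and point (4) to $tu$, with $t<t_c(u)$ and $R=R_{\bH}$.
\end{proof}

\begin{remark}
For finite $\G u$, the condition $\kappa(u)\le C$ reads $\G[(\G u)^2]\preceq C\,\G u$. For equations of the form $x=\G(x^2)+\G u$, conditions of this type are known to be necessary and sufficient for solvability, with different constants. See Brezis and Cabr\'e \cite{BC} for the Laplacian, Kalton and Verbitsky \cite{KV} for quasi-metric kernels, and Grigor'yan and Verbitsky \cite{GV} for kernels with a domination principle. Point (2) is the version for Poisson trees, with its optimal constants.
\end{remark}

\begin{remark}\label{rem:meanfield}
Take $M\ge2$ types and $H_{ij}=\alpha/M$, with $\alpha=1-M^{-1/2}$. For $u=\e_1$ and $\delta=\alpha M^{-1/2}$, we find
\[
m_1=\e_1+\delta\ones,\qquad m_2=(1+2\delta)\,m_1+\alpha\delta\ones\preceq4m_1 .
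\]
So point (1) applies to $t\,\e_1$ for all $t\le1/8$. By contrast, no condition on $|u|_\infty$ alone can go beyond $t_c(\ones)=\alpha-1-\log\alpha\sim1/(2M)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:moments}}

We first bound a moment by two moments of comparable lower orders. Expansions of moments over trees are classical; see \cite{AN} for percolation and \cite{JHR} for Hawkes processes. Cutting a tree into two pieces of comparable size is a familiar step in the enumeration of lattice trees \cite{JvR}.

\begin{lemma}\label{lem:cut}
Let $N\ge3$ and $p=\lfloor N/3\rfloor$. If $Q_k=Q_k(u)$ is finite for $p<k\le2p$, then
\[
m_N\preceq\sum_{k=p+1}^{2p}\binom Nk\,Q_k\,m_{N-k+1}.
\]
\end{lemma}

\begin{proof}
A \emph{hierarchy} on a finite set $J$ is a rooted unordered tree whose leaves are the elements of $J$, and whose other vertices have at least two children. If $\tau$ is a single leaf, put $c_\tau=m_1$. Otherwise, let $\tau_1,\dots,\tau_l$ be the subtrees rooted at the children of the root, and put
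\[
b_\tau=c_{\tau_1}\cdots c_{\tau_l},\qquad m_\tau=\G b_\tau,\qquad c_\tau=\bH m_\tau .
\]
A hierarchy on $k\ge2$ labels amounts to a partition into at least two blocks, together with a hierarchy on each block. By \eqref{eq:moments} and induction on $k$, the sums of $b_\tau$, $m_\tau$ and $c_\tau$ over these hierarchies are $b_k$, $m_k$ and $c_k$.

Let $J=\{1,\dots,N\}$, and let $B\subset J$ have cardinality $k$ with $p<k\le2p$. Then $2\le k<N$. Let $\sigma$ be a hierarchy on $B$, and let $\tau'$ be a hierarchy on $(J\setminus B)\cup\{*\}$, where $*$ is a new label. Write $m_{\tau'}[g]$ for the function obtained when the factor $m_1$ at the leaf $*$ is replaced by $g\succeq0$. It is additive, positively homogeneous and nondecreasing in $g$. We can build a hierarchy $\tau$ on $J$ in two ways.
\begin{enumerate}
\item[(a)] Replace the leaf $*$ by $\sigma$. Then $m_\tau=m_{\tau'}[c_\sigma]$.
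\item[(b)] Delete the leaf $*$ and identify its parent with the root of $\sigma$. Then $m_\tau=m_{\tau'}[b_\sigma]$.
\end{enumerate}

Every hierarchy $\tau$ on $J$ arises at least once. To see this, descend from the root to a vertex $v$ that has more than $p$ leaves below it, while each of its children has at most $p$. Select children of $v$ one at a time, until the set $B$ of their leaves has more than $p$ elements. Then $|B|\le2p$, and at least two children have been selected. If all the children of $v$ have been selected, then $v$ is not the root, because $|B|<N$, and $\tau$ is of the form (a). Otherwise $\tau$ is of the form (b).

For fixed $B$ and $\tau'$, the sum of $m_\tau$ over $\sigma$ and over the two constructions is
\[
m_{\tau'}[c_k+b_k]=m_{\tau'}[m_k]\preceq Q_k\,m_{\tau'}[m_1]=Q_k\,m_{\tau'} .
\]
Summing over $\tau'$ gives $Q_k\,m_{N-k+1}$, and summing over $B$ completes the proof.
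\end{proof}

We now prove the five points of the theorem.

$\bm{(1):}$ The functions $m_1$ and $m_2$ are finite. Put $\zeta=t\,m_1+\frac{a^2}{2}m_2$. Since $m_2\preceq\kappa\,m_1$, we have $\zeta\preceq a\,m_1$. Let $\xi=tu+\bH\zeta$. Using $u+\bH m_1=m_1$ and $\bH m_2=m_2-m_1^2$, we find
\[
\xi=\zeta-\frac{a^2}{2}m_1^2\preceq\zeta-\frac{\zeta^2}{2}\preceq\log(\ones+\zeta).
\]
Thus $e^\xi-\ones\preceq\zeta$, and $tu+\bH(e^\xi-\ones)\preceq\xi$. By Lemma \ref{lem:basic}(1), $\La(tu)\preceq\xi$, so $e^{\La(tu)}-\ones\preceq\zeta$.

$\bm{(2):}$ If $\kappa(u)\le1/2$, then $m_1^2\preceq m_2\preceq m_1/2$, so $m_1\preceq\ones/2$. Point (1) with $\kappa=1/2$ and $a=2$ gives $e^{\La(u)}-\ones\preceq2m_1\preceq\ones$. The second implication and its optimality are Theorem \ref{thm:main} with $R=\log2$. Finally, take a single type with mean $\alpha<1$. Then $\kappa(u)=u/(1-\alpha)^2$, and the fixed-point equation has no finite solution if $u>\alpha-1-\log\alpha$. This threshold is equivalent to $(1-\alpha)^2/2$ as $\alpha\uparrow1$.

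$\bm{(3):}$ Put $A_k=Q_k(u)/k!$. By assumption, $A_k\le1/(5k^2)$ for $n<k<3n$. We extend this to all $k>n$ by induction. Let $N\ge3n$ and $p=\lfloor N/3\rfloor\ge n$. If $p<k\le2p$, both $k$ and $N-k+1$ lie strictly between $n$ and $N$. Moreover $N/3\le k\le2N/3$, and $k^2(N-k)$ increases on this interval, so $k^2(N-k+1)\ge2N^3/27$. Lemma \ref{lem:cut} gives
\[
A_N\le\sum_{k=p+1}^{2p}(N-k+1)A_kA_{N-k+1}
\le\frac1{25}\sum_{k=p+1}^{2p}\frac1{k^2(N-k+1)}
\le\frac1{25}\cdot\frac N3\cdot\frac{27}{2N^3}<\frac1{5N^2}.
\]
This completes the induction. Since $e^{\La(u)}-\ones=\sum_{k\ge1}m_k/k!$ and $\sum_{k>n}k^{-2}\le1/n$, we obtain \eqref{eq:taylor}.

Next, $m_1^{n+1}\preceq m_{n+1}\preceq Q_{n+1}(u)\,m_1$ shows that $m_1$ is bounded, and then so is $m_{n+1}$. For $k\le n$, we have $m_k\preceq\ones+m_{n+1}$. Hence $u\in E$ by \eqref{eq:taylor}.

$\bm{(4):}$ By Theorem \ref{thm:main}(1), $s^kA_k\le s(1-s)^{-1-R}$ for $0<s<1$. Taking $s=1-1/k$ gives $A_k\le e\,k^{1+R}$, so $5k^2A_k\le14k^{3+R}$. The sequence $(14k^{3+R})^{1/(k-1)}$ decreases for $k\ge2$, and the claim follows.

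$\bm{(5):}$ By (3) and homogeneity, $1/t_c(u)\le\rho_n(u)$ for all $n$. If $0<t<t_c(u)$, then (4) applied to $tu$ gives $\limsup_n\rho_n(u)\le1/t$. These two facts prove (5). \qed

\section{Application to Poisson clusters and Hawkes processes}\label{sec:hawkes}

In this section $\M$ is finite. Let $h_{ij}:\R^2\to[0,\infty)$ be measurable functions such that $H_{ij}:=\sup_t\int h_{ij}(t,t')\,dt'$ is finite. The inhomogeneous Poisson cluster of \cite{Leb25} is the Poisson BGW tree on $\M\times\R$ with kernel
\[
\widehat{\bH}\big((i,t),\{j\}\times dt'\big)=h_{ij}(t,t')\,dt' ,
\]
where the second coordinate is the birth date. Quantities attached to $\widehat{\bH}$ carry a hat, while $\La$ and $\kappa$ refer to the matrix $\bH$.

Let $\bN$ be the union of independent clusters whose roots form a Poisson process with $\sigma$-finite intensity $\nu$ on $\M\times\R$. Let $\bN(f)$ be the sum of $f$ over all its individuals. By the cluster representation \cite{HO}, stationary linear Hawkes processes with $\spr(\bH)<1$ are of this form.

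\begin{theorem}\label{thm:hawkes}
Let $u$ be a nonzero weight on $\M$, and let $f$ be a measurable function on $\M\times\R$ with $0\le f(i,t)\le u_i$.
\begin{enumerate}
\item Suppose that $|\La(u/s)|_\infty\le R<\infty$ for some $0<s<1$. Let $X$ be either $\bN(f)$, or the sum of $f$ over one cluster with a given root. Then
\[
\E[X]\le\log\E\big[e^X\big]\le(1-s)^{-1-R}\,\E[X].
\]
\item Suppose that $\kappa(u)$ and $\E[\bN(f)]$ are finite. Then $V=\Var(\bN(f))$ is finite and, for all $y>0$,
\[
\Pb\big(\bN(f)-\E[\bN(f)]\ge y\big)\le\exp\Big(-\frac{y^2}{2(V+5\kappa(u)y)}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite[Theorem 3.12]{Leb25}, the smallness condition bears on the periodized sums $\sum_nf(i,t+nT)$. Here it bears only on the values of $f$. Earlier Bernstein-type inequalities for Hawkes processes can be found in \cite{RBR,HRR,KT}. Point (2) has the exact variance and needs no decay assumption on the $h_{ij}$.
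\end{remark}

\begin{remark}
Let $f(i,\cdot)$ be $u_i$ times the indicator of a half-line. Point (1) then says that the tail log-Laplace transform studied in \cite[Section 4]{Leb25} is comparable to the corresponding mean. For example, take one type and $h(t,t')=\alpha e^{-\beta(t'-t)}$ for $t'>t$, with $0<\alpha<\beta$, and $h=0$ otherwise. The mean number of individuals born after a delay $d>0$ is $\frac{\alpha}{\beta-\alpha}e^{-(\beta-\alpha)d}$. So the transform decays at the exact rate $\beta-\alpha$ for every positive weight below the critical one. The bound of \cite{Leb25} uses the tilted function $he^{\La(u)}$ and gives the rate $\beta-\alpha e^{\La(u)}$, which vanishes at the critical weight.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:hawkes}]
Let $\theta>0$ and $x(i,t)=\La(\theta u)_i$. By the definition of $\bH$, we have $\theta f+\widehat{\bH}(e^x-\ones)\preceq x$. Lemma \ref{lem:basic}(1) gives
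\begin{equation}\label{eq:dom}
|\widehat{\La}(\theta f)|_\infty\le|\La(\theta u)|_\infty .
\end{equation}
The formulas for sums over a Poisson process give
\begin{equation}\label{eq:campbell}
\log\E\big[e^{\theta\bN(f)}\big]=\int\big(e^{\widehat{\La}(\theta f)}-\ones\big)\,d\nu,\qquad
\E[\bN(f)]=\int\widehat m_1(f)\,d\nu,
\end{equation}
and $V=\int\widehat m_2(f)\,d\nu$ when the mean is finite. Point (1) follows from \eqref{eq:dom}, \eqref{eq:campbell} and Theorem \ref{thm:main}(1), applied to $\widehat{\bH}$ and $f/s$.

For point (2), take $\theta=1/(2\kappa(u))$ in \eqref{eq:dom}. By the first implication of Theorem \ref{thm:moments}(2), both sides are at most $\log2$. The second implication, applied to $\widehat{\bH}$, gives $\widehat\kappa(f)\le\kappa:=5\kappa(u)$. In particular $V\le\kappa\,\E[\bN(f)]<\infty$.

Now let $a=y/(V+\kappa y)\le1/\kappa$, and take instead $\theta=a-\kappa a^2/2$. By Theorem \ref{thm:moments}(1) and \eqref{eq:campbell},
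\[
\log\E\big[e^{\theta(\bN(f)-\E[\bN(f)])}\big]-\theta y\le\frac{a^2V}{2}-\theta y=-\frac{y^2}{2(V+\kappa y)} .
\]
Markov's inequality concludes the proof.
\end{proof}

\appendix

\section{Technical results on the Koenigs function}\label{app}

The maps $T_x$ do not commute, but their compositions are ordered.

\begin{lemma}\label{lem:commute}
If $0\le x\le R$, then $T_R(T_x(s))\le T_x(T_R(s))$ for all $s\in[0,1]$.
\end{lemma}

\begin{proof}
We may assume that $0<x<R$. Let $\Delta=T_R\circ T_x-T_x\circ T_R$, so that $\Delta(0)=\Delta(1)=0$. Since $T_x'(s)=e^{xs}/\lambda(x)$,
\[
\lambda(x)\lambda(R)\,\Delta'(s)=e^{RT_x(s)+xs}-e^{xT_R(s)+Rs}.
\]
Thus $\Delta'$ has the sign of $D(s)=RT_x(s)-xT_R(s)-(R-x)s$. We have $D(0)=D(1)=0$ and
\[
D''(s)=Rx\,e^{xs}\Big(\frac1{\lambda(x)}-\frac{e^{(R-x)s}}{\lambda(R)}\Big).
\]
The last factor decreases with $s$, so $D''$ cannot be negative at one point and positive at a later one.

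Suppose that $\Delta$ is positive somewhere. By the mean value theorem, there are $0<s_1<s_2<1$ with $D(s_1)>0>D(s_2)$. Since $D$ vanishes at $0$ and $1$, its derivative takes a positive value in $(0,s_1)$, a negative value in $(s_1,s_2)$ and a positive value in $(s_2,1)$. Hence $D''$ is negative at one point and positive at a later one, a contradiction.
\end{proof}

\begin{proposition}\label{prop:phi}
Let $R>0$.
\begin{enumerate}
\item The limit \eqref{eq:koenigs} exists, $\Phi_R$ is convex on $[0,1)$, and $s\le\Phi_R(s)\le s(1-s)^{-1-R}$.
\item For $0\le x\le R$ and $0\le s<1$, we have $\lambda(x)\,\Phi_R(T_x(s))\le\Phi_R(s)$.
\item We have $\limsup_{s\downarrow0}s^{-2}(\Phi_R(s)-s)\le\gamma(R)/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\ell=\log\lambda$. Since $\lambda(x)=\int_0^1e^{xv}\,dv$, the function $\ell$ is smooth, increasing and convex. Direct computation gives
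\[
\ell(0)=0,\qquad\ell'(0)=\frac12,\qquad\ell'(-R)=\frac1{\gamma(R)},\qquad\ell'(R)=1-\frac1{\gamma(R)},
\]
as well as the identities
\begin{equation}\label{eq:ident}
\lambda(x)\,T_x(s)=s\,\lambda(xs),\qquad 1-T_R(s)=(1-s)\,\frac{\lambda(Rs-R)}{\lambda(-R)} .
\end{equation}

$\bm{(1):}$ Put $F_n=\lambda(R)^nT_R^n$. It is convex, as a composition of increasing convex functions. By \eqref{eq:ident},
\begin{equation}\label{eq:product}
F_n(s)=s\prod_{j=0}^{n-1}\lambda\big(RT_R^j(s)\big).
\end{equation}
So $F_n(s)$ is nondecreasing in $n$, starting from $F_0(s)=s$. It remains to prove the upper bound. Let $\Psi(s)=s(1-s)^{-1-R}$. For $0<s<1$, \eqref{eq:ident} and the convexity of $\ell$ give
\begin{align*}
\log\frac{\lambda(R)\,\Psi(T_R(s))}{\Psi(s)}
&=\ell(Rs)-(1+R)\big(\ell(Rs-R)-\ell(-R)\big)\\
&\le Rs\big(\ell'(R)-(1+R)\ell'(-R)\big)=Rs\Big(1-\frac{2+R}{\gamma(R)}\Big)\le0 .
\end{align*}
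Hence $F_n(s)\le\lambda(R)^n\,\Psi(T_R^n(s))\le\Psi(s)$ for all $n$.

$\bm{(2):}$ Since $T_R$ is increasing, Lemma \ref{lem:commute} and induction give $T_R^n\circ T_x\le T_x\circ T_R^n$. Let $s_n=T_R^n(s)$. By (1), $s_n\le\lambda(R)^{-n}\Phi_R(s)$, so $s_n\to0$. Using \eqref{eq:ident}, we get
\[
\lambda(x)\,F_n(T_x(s))\le\lambda(R)^n\lambda(x)\,T_x(s_n)=F_n(s)\,\lambda(xs_n).
\]
Let $n\to\infty$.

$\bm{(3):}$ With the same notation, $s_j\le s$, so $\ell(Rs_j)\le Rs_j\,\ell'(Rs)$. By \eqref{eq:product},
\[
\log\frac{\Phi_R(s)}{s}=\sum_{j\ge0}\ell(Rs_j)\le\ell'(Rs)\,\Phi_R(s)\,R\sum_{j\ge0}\lambda(R)^{-j}=\ell'(Rs)\,\Phi_R(s)\,\gamma(R).
\]
As $s\downarrow0$, we have $\ell'(Rs)\to1/2$, and $\Phi_R(s)/s\to1$ by (1). The claim follows.
\end{proof}

\end{document}
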